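\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis*}{Norm Gap Hypothesis}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title[The continuous Orbit Problem is $\Sigma_2^p$-hard]{The continuous Orbit Problem is hard for the second level of the polynomial hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The continuous Orbit Problem asks whether the solution of a rational linear differential equation ever reaches a given rational subspace. We prove that, when the dimension is part of the input, the problem is $\Sigma_2^p$-hard, already for hyperplane targets. It therefore lies in neither $\mathsf{NP}$ nor $\mathsf{coNP}$ unless the polynomial hierarchy collapses. Assuming a weak Cram\'er-type hypothesis on gaps between norms of algebraic integers, we show that it is $\#\mathsf{P}$-hard under Turing reductions, and so hard for the whole hierarchy. We also show, unconditionally, that the first visit to the target can occur at a time triply exponential in a fixed power of the input size. The proofs use the units of a Salem field to make one trajectory search over many real variables and one integer at once. Decidability of the problem remains open.
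\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Continuous Orbit Problem Overview}

Kannan and Lipton \cite{KL} showed how to decide whether the orbit of a point under a rational matrix reaches another point, and raised the same question for a target subspace. Chonev, Ouaknine, and Worrell \cite{COW16} settled targets of dimension at most three, and Bacik and Varonka \cite{BV} reached dimensions logarithmic in that of the orbit. Hyperplane targets give Skolem's Problem, whose decidability is established in preprints of December 2026; see \cite{Bac}.

The version for flows is much less well understood. An instance of the \emph{continuous Orbit Problem} is a matrix $A\in\QQ^{d\times d}$, a vector $x\in\QQ^d$, and a subspace $U\subseteq\RR^d$ defined over $\QQ$, with all numbers written in binary. The question is whether $e^{tA}x\in U$ for some real $t\ge0$. When $U$ is a hyperplane this is the Continuous Skolem Problem. Reachability of a point is decidable \cite{Hai}. For hyperplanes, decidability is known for $d\le2$ \cite{BDJB}, and for $d\le8$ under Schanuel's Conjecture \cite{COW23}.

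Everett \cite{Eve} studies the discrete and continuous problems together in real projective space. There a trajectory approaches an attracting set, and if this set avoids the target it suffices to follow the trajectory for a bounded time. He points out that the difficulty lies in how trajectories approach an attracting set that meets the target. He also suggests that more might be said for flows, since a flow that passes from one side of a hyperplane to the other must hit it.

We show that this remaining case is computationally harder than was known, even when every hit comes with a change of side. Lower bounds for the problem have so far stopped at $\mathsf{NP}$-hardness \cite{BDJB} and at what can be encoded in the existential theory of the reals by the method of \cite{OW}. Neither is known to give even $\mathsf{coNP}$-hardness of reachability.

\subsection{Statement of Results}

Throughout, the dimension $d$ is part of the input. Our main result is unconditional.

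\begin{theorem}\label{thmMain}
The continuous Orbit Problem is $\Sigma_2^p$-hard under polynomial-time many-one reductions, even for hyperplane targets. More precisely, given rational $A$, $x$, and $c$, it is $\Sigma_2^p$-hard to distinguish the following cases.
\begin{enumerate}
\item[(Yes)] The function $c^\top e^{tA}x$ changes sign at arbitrarily large times $t$.
\item[(No)] $c^\top e^{tA}x>0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

It follows that deciding whether a flow meets a hyperplane infinitely often is also $\Sigma_2^p$-hard, and that deciding whether it stays in a half-space is $\Pi_2^p$-hard. None of these problems is in $\mathsf{NP}\cup\mathsf{coNP}$ unless the polynomial hierarchy collapses. The hardness does not come from tangencies between the flow and the target, which are the reason that Schanuel's Conjecture is needed in \cite{COW23}.

The same construction gives more if norms of algebraic integers are not too sparse.

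\begin{hypothesis*}
There is a constant $c$ with the following property. For every order $\OO$ in a number field, of discriminant $\Delta$, and every real $X\ge3$, the interval
\[
\bigl[X,\ X+\exp\bigl((2+\log|\Delta|+\log\log X)^c\bigr)\bigr]
\]
contains the norm of an element of $\OO$.
\end{hypothesis*}

This is unproved. Cram\'er's probabilistic model, applied to principal prime ideals, predicts the much smaller gaps $|\Delta|^{O(1)}(\log X)^{O(1)}$. We use the hypothesis only for the orders of Section~\ref{secField}, and only in the next theorem.

\begin{theorem}\label{thmSharpP}
Assume the Norm Gap Hypothesis. Then the continuous Orbit Problem with hyperplane targets is $\#\mathsf{P}$-hard under polynomial-time Turing reductions. In particular, every language in the polynomial hierarchy Turing-reduces to it in polynomial time.
\end{theorem}

Our last result, again unconditional, limits every procedure that follows the trajectory up to a time bound.

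\begin{theorem}\label{thmTime}
There are a constant $c>0$ and instances $(A,x,U)$ of arbitrarily large bit size $S$, with $U$ a hyperplane, in which the flow meets $U$, but only at times
\[
t\ge\exp\exp\exp(S^c).
\]
\end{theorem}

\subsection{Overview of Techniques}

A linear flow with independent frequencies is dense in a torus. Its coordinates can therefore serve as existentially quantified real variables, and repeated squaring lets these variables describe numbers with exponentially many digits. To go beyond the existential theory of the reals, we want to test whether such a number is an integer. The obvious integer to use is the number of periods that have elapsed. But fixing that integer fixes the time, and then no freedom is left for the real variables.

We use a different integer. Take the frequencies to be a basis of a real number field $K$. A time at which all the phases nearly vanish is then close to $2\pi y$ for an algebraic integer $y\in K$, and the small phases reveal the other conjugates of $y$. So the flow can evaluate the norm of $y$. Multiplying $y$ by a unit changes the time and leaves the norm alone. We choose $K$ to be generated by a Salem number, so that units rotate the complex conjugates of $y$ independently of one another. The arguments of these conjugates supply the real variables, while the norm stays fixed.

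The outcome is Proposition~\ref{propNorm}: one flow can guess a string of bits, run an arithmetic circuit on it, and ask whether the resulting interval contains a norm. A positive rational number $\varrho$ is an integer exactly when $\varrho^{[K:\QQ]}$ is a norm, so this includes a divisibility test for integers given by circuits. Divisibility expresses a universal Boolean quantifier, which gives Theorem~\ref{thmMain}. If norms have small gaps, then locating the next norm after a number reveals its fractional part, which gives Theorem~\ref{thmSharpP}.

\subsection{Related Work}

Blondel and Portier \cite{BP} proved that Skolem's Problem is $\mathsf{NP}$-hard. Bell, Delvenne, Jungers, and Blondel \cite{BDJB} proved $\mathsf{NP}$-hardness for the nonnegativity version of the continuous problem. Dense orbits on a torus are used to simulate real variables in \cite{BDJB}, and by Ouaknine and Worrell \cite{OW}, who proved hardness of positivity problems for the universal theory of the reals. Hardness at the second level of the hierarchy is known for a variant with an extra quantifier over starting points \cite{ABV}, and reachability is undecidable with sufficiently many time parameters \cite{OPSW}. Our instances have one starting point and one time parameter.

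Chonev, Ouaknine, and Worrell \cite{COW23} multiply a small phase by the time to measure Diophantine approximation. They show that deciding the existence of infinitely many zeros in dimension nine would allow Lagrange constants of algebraic numbers to be computed. Our evaluation of the norm is a higher-degree form of that device.

We borrow several further tools. The encoding of a universal quantifier by divisibility is Plaisted's \cite{Pla}. That digits of integers given by circuits are $\#\mathsf{P}$-hard to compute is due to Allender, B\"urgisser, Kjeldgaard-Pedersen, and Miltersen \cite{ABKM}. The independence of the arguments of the conjugates of a Salem number is classical \cite{Salem}, and Cheng and Zhuang \cite{CZ} construct Pisot numbers by lattice reduction. The new step is to make the real variables and the integrality test available at the same instant.

\section{Preliminary results}

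Fix a large prime $p$, and put
\[
g=(p-3)/2,\qquad D=2g+2=p-1,\qquad L=\lfloor p/40\rfloor.
\]
Constants in exponents $p^{O(1)}$ are absolute. Call a positive quantity \emph{moderate} if its logarithm is at most $2^{p/50}p^{O(1)}$, and write $a\lesssim b$ if $a$ is at most a moderate multiple of $b$. We shall repeatedly use that
\begin{equation}\label{eqModerate}
\Lambda\cdot2^{-2^{L-1}}\longrightarrow0\quad\text{as }p\to\infty,\qquad\text{for moderate }\Lambda.
\end{equation}

\subsection{A Salem field for each prime}\label{secField}

Let $\zeta=e^{2\pi\ii/p}$ and $F=\QQ(\zeta+\zeta^{-1})$. This is a real Galois field of degree $g+1$, with automorphisms $\tau_0=\id,\tau_1,\dots,\tau_g$. The numbers $e_j=\zeta^j+\zeta^{-j}$, $1\le j\le g+1$, are a $\ZZ$-basis of its ring of integers $\OO_F$.

\begin{lemma}\label{lemPisot}
In time $p^{O(1)}$ one can compute $T\in\OO_F$ with $T\ge4$ and $|\tau_iT|\le1/2$ for $1\le i\le g$.
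\end{lemma}

\begin{proof}
Let $n=g+1$, and let $(e_j^*)$ be the basis dual to $(e_j)$ under the trace form. Then $\sum_je_j^*\tau_i(e_j)$ is $1$ for $i=0$ and $0$ otherwise. Given $n$ rationals and $0<\delta<1$, the algorithm of \cite[Proposition~1.39]{LLL} finds in polynomial time an integer $1\le k\le2^{n(n+1)/4}\delta^{-n}$ whose products with all of them are within $\delta$ of integers. Apply it with $\delta=1/(8n)$ to sufficiently close rational approximations of the $e_j^*$. We obtain integers $m_j$ with $|m_j-ke_j^*|\le1/(4n)$.

Put $T=\sum_jm_je_j$. Since $|\tau_ie_j|\le2$, we have $|T-k|\le1/2$ and $|\tau_iT|\le1/2$ for $i\ge1$. Thus $T$ is a positive algebraic integer. Its norm is at least $1$ in absolute value, so $T\ge2^g\ge4$.
\end{proof}

Let $u>2$ be the larger root of $X^2-TX+1$, and put
\[
K=F(u)\subset\RR,\qquad\OO=\OO_F[u].
\]
Since $\tau_1(T^2-4)<0$, the field $K$ is quadratic over $F$ and has degree $D$. It has two real embeddings: the identity, and the automorphism $y\mapsto y'$ over $F$ with $u'=1/u$. The other embeddings form pairs $\sigma_i,\bar\sigma_i$ extending $\tau_i$, for $1\le i\le g$, where $\sigma_i(u)=e^{\ii\psi_i}$ and $2\cos\psi_i=\tau_iT$. Note that $\sigma_i(y')=\overline{\sigma_i(y)}$, and that the norm from $K$ to $\QQ$ is
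\[
N(y)=y\,y'\prod_{i=1}^g|\sigma_i(y)|^2.
\]

Let $\omega_1,\dots,\omega_D$ be the $\ZZ$-basis of $\OO$ formed by the $e_j$ and the $e_ju$. Let $\alpha_1,\dots,\alpha_D\in K$ be its dual basis under the trace form. For each embedding $\sigma$ of $K$,
\begin{equation}\label{eqDual}
\sum_{j=1}^D\sigma(\omega_j)\alpha_j=\begin{cases}1&\text{if }\sigma=\id,\\0&\text{otherwise.}\end{cases}
\end{equation}
We represent elements of $K$ by their coordinates in the basis $(\omega_j)$. The multiplication table, the $\alpha_j$, and the discriminant of $\OO$ have bit size $p^{O(1)}$ and are computable in time $p^{O(1)}$.

\subsection{Moving conjugates by units}

The next lemma says that, with the norm held fixed, the complex conjugates can be made small, comparable in size, and of arbitrary arguments. In it, and when it is applied, asymptotic notation refers to $l\to\infty$ with all other data fixed.

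\begin{lemma}\label{lemUnits}
Let $y\in\OO$ be nonzero. There are $q_1,\dots,q_g\in[p^{-2g},p^{2g}]$ with product $1$ such that the following holds. For all real $\theta_1,\dots,\theta_g$ there are positive elements $y_l\in\OO$ and positive reals $\rho_l\to0$ with
\[
N(y_l)=N(y),\qquad\sigma_i(y_l)=\rho_l\bigl(\sqrt{q_i}\,e^{\ii\theta_i}+o(1)\bigr),\qquad\rho_l^{5/2}\ll|y_l'|\ll\rho_l^{3/2}.
\]
\end{lemma}

\begin{proof}
The element $u$, and every unit of $\OO_F$, is a unit of $\OO$ with $N=1$. We multiply $y$ by such units in three steps.

First, the $g$ cyclotomic units $\sin(\pi a/p)/\sin(\pi/p)$, $2\le a\le g+1$, generate a subgroup of finite index in $\OO_F^\times$ \cite[Lemma~8.1 and Theorem~8.2]{Was}. Their conjugates have absolute values between $1/p$ and $p$. So their vectors $(\log|\tau_iv|)_{1\le i\le g}$ form a basis of $\RR^g$ with entries at most $\log p$ in absolute value. Rounding coordinates in this basis, we may multiply $y$ by a unit so that $|\sigma_i(y)|\in[p^{-g/2},p^{g/2}]$ for all $i$. We may also assume $y>0$. Let $r$ be the geometric mean of the $|\sigma_i(y)|$, and put $q_i=|\sigma_i(y)|^2/r^2$.

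Second, the vectors $(\log\tau_iv)_{0\le i\le g}$, for $v$ the square of a unit of $\OO_F$, form a full lattice in the hyperplane of coordinate sum zero. The multiples of any point of a compact torus return arbitrarily close to the origin. Hence, for $l$ in an infinite set of positive integers, there are units $v_l$ with
\[
v_l=e^{gl+o(1)},\qquad\tau_iv_l=e^{-l+o(1)}\quad(1\le i\le g).
\]

Third, we claim that $\psi_1,\dots,\psi_g,2\pi$ are linearly independent over $\QQ$. Otherwise $\prod_i\sigma_i(u)^{n_i}=1$ for integers $n_i$, with $n_j\ne0$ for some $j$. Apply an automorphism of $\overline\QQ$ that sends $\sigma_j(u)$ to $u$. It sends $\tau_jT$ to $T$. The conjugates of $T$ are distinct, because only $\tau_0$ fixes $T$. So for $i\ne j$ it sends $\tau_iT$ into $[-1/2,1/2]$, and hence $\sigma_i(u)$ to the unit circle. Taking absolute values gives $u^{n_j}=1$, which is false.

By Kronecker's theorem and compactness, every sufficiently long interval of integers therefore contains a $k$ for which $(k\psi_i)_i$ is as close as we like to a given point of $(\RR/2\pi\ZZ)^g$. Choose integers $k_l$ with
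\[
(g+\tfrac32)l\le k_l\log u\le(g+\tfrac52)l,\qquad k_l\psi_i\to\theta_i-\arg\sigma_i(y)\pmod{2\pi}.
\]
Then $y_l=yv_lu^{k_l}$ and $\rho_l=re^{-l}$ have the stated properties.
\end{proof}

\subsection{Reading conjugates off a flow}

For each embedding $\sigma$ of $K$ define
\[
Y_\sigma(t)=\sum_{j=1}^D\sigma(\omega_j)(\alpha_jt-\sin\alpha_jt),\qquad\text{and put}\quad\eta(t)=\sum_{j=1}^D(1-\cos\alpha_jt)^3.
\]
We write $Y$, $Y'$, and $Y_i$ for the functions attached to $\id$, $y\mapsto y'$, and $\sigma_i$. Let $C=2D\max_{\sigma,j}|\sigma(\omega_j)|$, so that $\log C=p^{O(1)}$. For real $t$, let $m_j$ be an integer nearest to $\alpha_jt/2\pi$, and put $y(t)=\sum_jm_j\omega_j\in\OO$.

\begin{lemma}\label{lemRead}
For all real $t$ and all embeddings $\sigma$,
\[
|Y_\sigma(t)-2\pi\sigma(y(t))|\le C\sqrt{\eta(t)}.
\]
Also $|Y(t)-t|\le C$, and $|Y_\sigma(t)|\le C$ for $\sigma\ne\id$. The functions $Y-t$, $Y'$, and $\Re Y_i$ are linear forms, and $|Y_i|^2$ is a quadratic form, in the $\sin\alpha_jt$. Their coefficients lie in $K$ and are computable in time $p^{O(1)}$.
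\end{lemma}

\begin{proof}
Put $\varphi_j=\alpha_jt-2\pi m_j\in[-\pi,\pi]$. Then
\[
Y_\sigma(t)-2\pi\sigma(y(t))=\sum_j\sigma(\omega_j)(\varphi_j-\sin\varphi_j).
\]
On $[-\pi,\pi]$ we have $|\varphi-\sin\varphi|\le|\varphi|^3/6$ and $\varphi^2\le\frac{\pi^2}2(1-\cos\varphi)$, so $(\varphi-\sin\varphi)^2\le4(1-\cos\varphi)^3$. This proves the first bound. By \eqref{eqDual} the terms linear in $t$ sum to $t$ in $Y$, and cancel in every other $Y_\sigma$, which gives the other bounds. Finally, $2\Re\sigma_i(y)=\tau_i(y+y')$ lies in $F$ for every $y\in K$. Apply this to $y=\omega_j$ and to $y=\omega_j\omega_k'$.
\end{proof}

\subsection{Passing to rational matrices}

Our constructions have coefficients and frequencies in $K$. Taking a trace makes them rational, and a large shift of the spectrum makes the unwanted conjugates negligible.

\begin{lemma}\label{lemRational}
Let $f(t)$ be given as a sum of terms $t^k(a\cos\beta t+b\sin\beta t)$ with $0\le k\le2$ and $a,b,\beta\in K$. In time polynomial in $p$ and the length of this expression one can compute rational $A$, $x$, $c$ and a positive $\Theta\in K$ such that
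\[
f(t)+\tfrac12e^{-t}\ \le\ \frac{c^\top e^{tA}x}{\Theta e^{\Theta t}}\ \le\ f(t)+\tfrac32e^{-t}\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
For each $\beta$, the six functions $t^k\cos\beta t$, $t^k\sin\beta t$ satisfy a linear system over $K$ with rational initial values. So we can write $f(t)+e^{-t}=c_0^\top e^{tB}x_0$, with $B$, $c_0$, $x_0$ over $K$ and of polynomial size. Compute an integer $\Gamma$ of polynomial bit size that bounds the Euclidean norms of all conjugates of $c_0$ and $x_0$, and the operator norms of all conjugates of $B$. Let $\Theta=u^m$, where $m$ is polynomially bounded and $2^m\ge2D\Gamma^2+\Gamma+2$. Then $\Theta\ge2^m$, and $|\sigma(\Theta)|\le1$ for $\sigma\ne\id$.

Regard the space on which $B$ acts as a vector space over $\QQ$. Let $A$, $x$, and $c$ represent the map $\Theta I+B$, the vector $x_0$, and the functional $v\mapsto\Tr_{K/\QQ}(\Theta c_0^\top v)$. Comparing Taylor coefficients gives
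\[
c^\top e^{tA}x=\sum_\sigma\sigma(\Theta)e^{\sigma(\Theta)t}\,\sigma(c_0)^\top e^{t\sigma(B)}\sigma(x_0).
\]
The term $\sigma=\id$ is $\Theta e^{\Theta t}(f(t)+e^{-t})$. The others have total absolute value at most $D\Gamma^2e^{(\Gamma+1)t}\le\frac12\Theta e^{\Theta t}e^{-t}$.
\end{proof}

\subsection{Circuits and polynomial systems}\label{secSystem}

A \emph{circuit} is a sequence of gates, each of which is a Boolean input, an integer constant, or the sum, difference, or product of two earlier gates. Call it \emph{admissible} if
\begin{itemize}
\item it has at most $p/100$ gates, and its constants have at most $2^{p/100}$ bits;
\item it has three outputs $P(\xi)$, $Q(\xi)$, $E(\xi)$, with $P(\xi)\ge1$ and $E(\xi)\ge0$ for every Boolean input vector $\xi$.
\end{itemize}
Call it \emph{solvable} if there are a Boolean vector $\xi$ and a nonzero $y\in\OO$ with
\begin{equation}\label{eqSolvable}
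|P(\xi)N(y)-Q(\xi)|\le E(\xi).
\end{equation}

Since the flow will see $2\pi y$ in place of $y$, we need to compute $\pi$. The Gauss--Legendre iteration starts from $a_0=1$, $b_0=1/\sqrt2$, $v_0=1/4$, and sets
\begin{equation}\label{eqAGM}
a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j},\qquad v_{j+1}=v_j-2^j(a_j-a_{j+1})^2.
\end{equation}
Here $a_j,b_j\in[1/\sqrt2,1]$ and $v_j\in[1/5,1/4]$. Salamin \cite{Sal} proved that $\pi_j=a_{j+1}^2/v_j$ satisfies $|\pi-\pi_j|<2^{j+8}\exp(-\pi2^{j+1})$. In particular
\begin{equation}\label{eqPi}
|(\pi/\pi_L)^D-1|\lesssim2^{-2^L}.
\end{equation}

Put $R=p^{5g^2}$. To an admissible circuit we attach a system $\Sys$ of polynomial equations over $\QQ$ in real unknowns $z_1,\dots,z_n$, $q_1,\dots,q_g$, and $\nu$. Every other unknown named below is one of the $z_k$.

\begin{enumerate}
\item[(S1)] \emph{Bound.} $z_1^2+\dots+z_n^2+q_1+\dots+q_g=R$, where $z_n$ occurs in no other equation.

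\item[(S2)] \emph{Tolerance.} $\eps_0=1/8$, $\eps_{j+1}=\eps_j^2$ for $0\le j<L$, and $64R\eps=\eps_L$.

\item[(S3)] \emph{Product.} $w_0=1$, $w_j=w_{j-1}q_{2j-1}q_{2j}$ for $1\le j\le\lceil g/2\rceil$, and $w_{\lceil g/2\rceil}=1$. Here $q_{g+1}$ means $1$.

\item[(S4)] \emph{Circuit.} Each gate gets two unknowns, a numerator in $[-1,1]$ and a denominator in $(0,1]$, whose ratio is its value. An input is represented by $(\xi_k,1)$, with the equation $\xi_k^2=\xi_k$. An $\ell$-bit constant $m$ is represented by $(2^{-\ell}m,2^{-\ell})$. From $(m_1,\delta_1)$ and $(m_2,\delta_2)$ we form the product as $(m_1m_2,\delta_1\delta_2)$, and the sum or difference as $(\frac12(m_1\delta_2\pm m_2\delta_1),\frac12\delta_1\delta_2)$. A bounded number of further products give $\delta P$, $\delta Q$, $\delta E$, and $\delta$, where $\delta$ is the product of the denominators of the three outputs.

\item[(S5)] \emph{Powers of $\pi$.} We include \eqref{eqAGM} as far as $v_L$ and $a_{L+1}$. Each square root $b=\sqrt m$ is expressed by the two equations $b^2=m$ and $b=\beta^2$, with a new unknown $\beta$. Using repeated squaring we then form
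\[
\bar P=\delta P\,(v_L/2)^D,\qquad\bar Q=\delta Q\,a_{L+1}^{2D},\qquad\bar E=(\delta E+\delta/2)\,a_{L+1}^{2D}.
\]

\item[(S6)] \emph{Test.} $\bar P\nu=\bar Q+\kappa_1\bar E$ and $\kappa_1^2+\kappa_2^2=1$.
\end{enumerate}

The number of unknowns $z_k$ is $n\le p/50+5L+g/2+O(\log p)$, which is less than $g$ for large $p$. Give each $z_k$ weight $1$, each $q_i$ weight $2$, and $\nu$ weight $0$. Then every monomial in $\Sys$ has weight at most $5$ and degree at most $1$ in $\nu$.

A Boolean vector $\xi$ determines \emph{exact values} for the unknowns of (S4) and (S5), taking $\beta>0$. These lie in $[-2,2]$ and satisfy
\begin{equation}\label{eqExact}
(\bar P,\bar Q,\bar E)=\delta a_{L+1}^{2D}\cdot\Bigl(\frac{P(\xi)}{(2\pi_L)^D},\ Q(\xi),\ E(\xi)+\frac12\Bigr).
\end{equation}
By induction, the denominator of the $k$th gate is at least $2^{-2^k(\ell+1)}$, where $\ell$ bounds the bit length of the constants. Hence $1/\delta$, $P(\xi)$, $|Q(\xi)|$, $E(\xi)$, and the exact value of $1/\bar P$ are at most moderate.

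\begin{lemma}\label{lemSystem}
The following hold for large $p$.
\begin{enumerate}
\item[(a)] Let $\xi$ and $y$ satisfy \eqref{eqSolvable}, let $\nu=(2\pi)^DN(y)$, and let $q_1,\dots,q_g\in[p^{-2g},p^{2g}]$ have product $1$. Then $\Sys$ has a solution $z$ with $\eps>0$ and all $|z_k|\le\sqrt R$.
\item[(b)] Suppose that $z$, $\nu$, and $q_1,\dots,q_g\ge0$ satisfy each equation of $\Sys$ with error at most $|\eps|$. Then
\[
|\eps|\le8^{-2^L},\quad|\eps_j-8^{-2^j}|\le2|\eps|,\quad q_i\le2R,\quad\Bigl|\prod_iq_i-1\Bigr|\lesssim|\eps|,\quad|\nu|\lesssim1,
\]
and there is a Boolean vector $\xi$ with $|P(\xi)\nu/(2\pi)^D-Q(\xi)|\le E(\xi)+2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Solve (S2) and (S3), and use the exact values for (S4) and (S5). Since $|P(\xi)N(y)|\le|Q(\xi)|+E(\xi)\lesssim1$, \eqref{eqPi} and \eqref{eqModerate} give
\[
|P(\xi)N(y)(\pi/\pi_L)^D-Q(\xi)|\le E(\xi)+\tfrac12.
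\]
By \eqref{eqExact} this says $|\bar P\nu-\bar Q|\le\bar E$, so (S6) can be solved. We have $w_j\le p^{2g^2}$, and the other unknowns $z_k$ chosen so far lie in $[-2,2]$. So the left side of (S1), without $z_n^2$, is at most $6gp^{4g^2}\le R$, and we can solve for $z_n$.

(b) By (S1), $\eps^2\le R+|\eps|$. Hence $|\eps|\le R$, and every $z_k^2$ and $q_i$ is at most $2R$. The last equation of (S2) gives $(64R-1)|\eps|\le|\eps_L|\le R$, so $|\eps|\le1/63$. If $|\eps_j-8^{-2^j}|\le2|\eps|$, then $|\eps_j+8^{-2^j}|\le1/2$, and so $|\eps_{j+1}-8^{-2^{j+1}}|\le2|\eps|$. By induction the bound holds for all $j$. Using the last equation again, $64R|\eps|\le8^{-2^L}+3|\eps|$, whence $|\eps|\le8^{-2^L}$.

Each $\xi_k$ is within $2|\eps|$ of $0$ or $1$; let $\xi$ be the rounded vector. Compare the unknowns of (S4) and (S5), other than the $\beta$, with their exact values for $\xi$. All unknowns and coefficients are at most $2^{p^{O(1)}}$, so each polynomial step multiplies the largest error so far by at most $2^{p^{O(1)}}$ and adds $|\eps|$. The same holds for a square root $b$ with exact value $b^*\ge1/\sqrt2$. Indeed $b\ge-|\eps|$, so $|b-b^*|\le2|b^2-b^{*2}|$. There are fewer than $p$ steps, so all the errors are at most $2^{p^{O(1)}}|\eps|$. The same argument applied to (S3) gives $|\prod_iq_i-1|\lesssim|\eps|$.

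By (S6), $|\kappa_1|\le1+|\eps|$. Therefore the \emph{exact} values satisfy
\[
|\bar P\nu-\bar Q|\le\bar E+\Lambda|\eps|(1+|\nu|)
\]
with $\Lambda$ moderate. Since $1/\bar P$ is moderate, \eqref{eqModerate} gives $|\nu|\lesssim1$. Now divide by $\delta a_{L+1}^{2D}$, whose reciprocal is moderate, and use \eqref{eqExact}, \eqref{eqPi}, and \eqref{eqModerate}.
\end{proof}

\section{Proofs of Theorems}

All three theorems come from one reduction.

\begin{proposition}\label{propNorm}
Given a sufficiently large prime $p$ and an admissible circuit, one can compute rational $A$, $x$, $c$, in time polynomial in $p$ and the length of the circuit, with the following properties.
\begin{enumerate}
\item If the circuit is not solvable, then $c^\top e^{tA}x>0$ for all $t\ge0$.
\item If the circuit is solvable, then $c^\top e^{tA}x$ changes sign at arbitrarily large times.
\end{enumerate}
\end{proposition}

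\begin{proof}
\emph{The construction.} Put $\Omega=g^2p^{2g}R$ and $s=\sin t$. For $s\ne0$ we give the unknowns of $\Sys$ the values
\begin{equation}\label{eqValues}
z_k(t)=\frac{\Re Y_k(t)}s,\qquad q_i(t)=\frac{|Y_i(t)|^2}{\Omega s^2},\qquad\nu(t)=\Omega^gY(t)Y'(t)s^{2g}.
\end{equation}
This is possible because $n<g$. Write the equations of $\Sys$ as $\Psi=0$, and define
\[
G(t)=\sum_{\Psi}\Psi\bigl(z(t),q(t),\nu(t)\bigr)^2+\frac{\eta(t)}{s^2}+t^2\eta(t)s^{4g}-\eps(t)^2,\qquad f(t)=s^{10}G(t).
\]
Since weights are at most $5$, each $s^5\Psi$ is a polynomial of bounded degree in $s$, the $\Re Y_k$, the $|Y_i|^2$, and $\nu$. So $f$ extends to all real $t$. Its one negative summand, $-s^{10}\eps(t)^2$, vanishes when $s=0$. Thus $f(t)\ge0$ whenever $\sin t=0$.

By Lemma~\ref{lemRead}, $f$ is a sum of polynomially many terms, each a product of an element of $K$, a power $t^k$ with $k\le2$, a power of $\sin t$ of exponent $O(g)$, and a bounded number of factors $\sin\alpha_jt$ or $\cos\alpha_jt$. It can therefore be expanded in polynomial time into the form required by Lemma~\ref{lemRational}. Let $A$, $x$, $c$ be the output of that lemma. It remains to prove two claims.

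\smallskip
\emph{Claim 1: if $f(t)<0$ for some $t\ge0$, then $y=y(t)$ is nonzero and satisfies \eqref{eqSolvable} for some $\xi$.}

We have $s\ne0$ and $G(t)<0$. So the values \eqref{eqValues} satisfy the hypothesis of Lemma~\ref{lemSystem}(b), and moreover
\[
\sqrt\eta\le|\eps s|,\qquad t\sqrt\eta\,s^{2g}\le|\eps|.
\]
The first inequality and Lemma~\ref{lemRead} give
\begin{equation}\label{eqComplex}
\Bigl|\frac{2\pi\sigma_i(y)}s-\frac{Y_i}s\Bigr|\le C|\eps|\qquad(1\le i\le g).
\end{equation}
Now $|Y_i/s|^2=\Omega q_i\le2\Omega R$, and $|\prod_iq_i-1|\lesssim|\eps|$. Multiplying over $i$, we find
\begin{equation}\label{eqProduct}
\Bigl|\prod_{i=1}^g\Bigl|\frac{2\pi\sigma_i(y)}s\Bigr|^2-\Omega^g\Bigr|\lesssim|\eps|.
\end{equation}
In particular $y\ne0$. For the real embeddings, Lemma~\ref{lemRead} and $\eta\le1$ give
\[
|4\pi^2yy'-YY'|\le C\sqrt\eta\,\bigl(|Y|+|Y'|+C\bigr)\le C\sqrt\eta\,(t+3C).
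\]
Hence $|4\pi^2yy's^{2g}-\nu/\Omega^g|\lesssim|\eps|$. Multiply this estimate by \eqref{eqProduct}. The powers of $s$ cancel, and since $|\nu|\lesssim1$ we obtain
\[
|(2\pi)^DN(y)-\nu|\lesssim|\eps|.
\]
By Lemma~\ref{lemSystem}(b) and \eqref{eqModerate}, there is a Boolean $\xi$ with $|P(\xi)N(y)-Q(\xi)|<E(\xi)+1$. Both sides are integers, so \eqref{eqSolvable} holds.

\smallskip
\emph{Claim 2: if the circuit is solvable, then $f(t)<-2e^{-t}$ for arbitrarily large $t$.}

Let $\xi$ and $y$ satisfy \eqref{eqSolvable}. Take $q_1,\dots,q_g$ from Lemma~\ref{lemUnits}, put $\nu=(2\pi)^DN(y)$, and take $z_1,\dots,z_n$ from Lemma~\ref{lemSystem}(a). Extend this list by $z_k=0$ for $n<k<g$, and choose $z_g$ so that
\[
z_1+\dots+z_g=-\tfrac12.
\]
Then $|z_i|\le g\sqrt R\le\sqrt{\Omega q_i}$ for all $i$, so there are angles $\theta_i$ with $\sqrt{\Omega q_i}\cos\theta_i=z_i$. Let $y_l$ and $\rho=\rho_l$ be given by Lemma~\ref{lemUnits} for these angles, and put $t=t_l=2\pi y_l$. Since the $q_i$ have product $1$,
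\begin{equation}\label{eqNormAsymp}
N(y)=(1+o(1))\,y_ly_l'\rho^{2g}.
\end{equation}
In particular $t\gg1/\rho$, so $t\to\infty$.

The $j$th coordinate of $y_l$ is the integer $\Tr(\alpha_jy_l)$, and
\[
\alpha_jt-2\pi\Tr(\alpha_jy_l)=-2\pi\sum_{\sigma\ne\id}\sigma(\alpha_jy_l)=O(\rho).
\]
Thus $y(t)=y_l$ for large $l$, and $\eta(t)=O(\rho^6)$. Lemma~\ref{lemRead} gives $Y_\sigma(t)=2\pi\sigma(y_l)+O(\rho^3)$. As $|y_l'|\gg\rho^{5/2}$, this means $Y_\sigma(t)=(1+o(1))2\pi\sigma(y_l)$ for every $\sigma$.

Similarly $\Tr(y_l)$ is an integer, and $y_l'=o(\rho)$, so
\[
s=-\sin\Bigl(2\pi y_l'+4\pi\sum_i\Re\sigma_i(y_l)\Bigr)
=-\frac{4\pi\rho}{\sqrt\Omega}\sum_iz_i+o(\rho)=(1+o(1))\frac{2\pi\rho}{\sqrt\Omega}.
\]
It follows that $Y_i(t)/s\to\sqrt{\Omega q_i}\,e^{\ii\theta_i}$, and hence $z_k(t)\to z_k$ and $q_i(t)\to q_i$. By \eqref{eqNormAsymp}, also $\nu(t)\to\nu$. So every $\Psi(z(t),q(t),\nu(t))$ tends to zero.

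Further, $\eta/s^2=O(\rho^4)$. By \eqref{eqNormAsymp} we have $ts^{2g}=O(1/|y_l'|)=O(\rho^{-5/2})$, so $t^2\eta s^{4g}=O(\rho)$. Therefore $G(t_l)\to-\eps^2<0$. Since $s\gg1/t$, we get $f(t_l)<-t_l^{-11}$ for large $l$, which proves the claim.

\smallskip
If the circuit is not solvable, Claim~1 gives $f\ge0$ on $[0,\infty)$, and Lemma~\ref{lemRational} gives (1). If it is solvable, Claim~2 and Lemma~\ref{lemRational} make $c^\top e^{tA}x$ negative at arbitrarily large times. It is positive at every nonnegative multiple of $\pi$, which gives (2).
\end{proof}

We now encode a quantified Boolean formula in an admissible circuit, following Plaisted \cite{Pla} for the universal quantifier.

\begin{proof}[Proof of Theorem \ref{thmMain}]
It is $\Sigma_2^p$-complete to decide sentences $\exists\xi\,\forall\chi\;\phi(\xi,\chi)$, where $\xi$ and $\chi$ are Boolean vectors and $\phi$ is a disjunction of terms, each a conjunction of at most three literals \cite{Sto}. Let $\chi=(\chi_1,\dots,\chi_m)$. By the prime number theorem we can find in polynomial time an integer $Z\ge3$ and distinct primes $r_1,\dots,r_m$ in $(Z,2Z)$. Put $M=r_1\cdots r_m$, and $M_I=M/\prod_{j\in I}r_j$ for $I\subseteq\{1,\dots,m\}$.

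Identify a divisor $k$ of $M$ with the assignment in which $\chi_j=1$ exactly when $r_j\nmid k$. Then $k\mid M_I$ if and only if $\chi_j=1$ for all $j\in I$. Let $\Phi_k$ be the $k$th cyclotomic polynomial, so that $3^{M_I}-1=\prod_{k\mid M_I}\Phi_k(3)$.

The integers $\Phi_k(3)$, for $k\mid M$, exceed $1$ and are pairwise coprime. Indeed, suppose a prime $r$ divides two of them. Then $X^M-1$ has a double root modulo $r$, so $r$ is one of the $r_j$. The order of $3$ modulo $r$ divides both $M$ and $r-1$. But $r-1$ is even and less than $2Z$, so no $r_j$ divides it. Hence $3\equiv1\pmod r$, which is impossible for odd $r$.

Consider a term of $\phi$ in which the $\chi_j$ with $j\in I$ occur positively and those with $j\in J$ occur negatively. Attach to it the number
\[
\prod_{J'\subseteq J}\bigl(3^{M_{I\cup J'}}-1\bigr)^{(-1)^{|J'|}}.
\]
By inclusion and exclusion, this is the product of the $\Phi_k(3)$ over those assignments $k$ that satisfy the $\chi$-literals of the term. Multiply these numbers over the terms whose $\xi$-literals are true, and divide by $3^M-1$. The result is
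\[
\varrho(\xi)=\prod_{k\mid M}\Phi_k(3)^{\,n(\xi,k)-1},
\]
where $n(\xi,k)$ counts the terms of $\phi$ satisfied by $(\xi,k)$. By coprimality, $\varrho(\xi)$ is an integer if and only if $\phi(\xi,\chi)$ holds for all $\chi$.

The defining expression for $\varrho(\xi)$ has at most eight factors per term. Powers of $3$ are computed by repeated squaring, and a factor $v$ is switched on by a Boolean value $b$ as $1+b(v-1)$. So a circuit of polynomial size computes positive integers $P_0(\xi)$ and $Q_0(\xi)$ with $\varrho(\xi)=Q_0(\xi)/P_0(\xi)$. With $O(\log p)$ more gates it computes
\[
P=P_0^D,\qquad Q=Q_0^D,\qquad E=0.
\]
Choose a prime $p$, polynomially bounded in the length of $\phi$, that is large enough for Proposition~\ref{propNorm} and makes this circuit admissible.

Condition \eqref{eqSolvable} now reads $N(y)=\varrho(\xi)^D$. If $\varrho(\xi)$ is an integer, it holds with $y=\varrho(\xi)$. Conversely, if it holds then $\varrho(\xi)^D$ is an integer, and hence so is $\varrho(\xi)$. Thus the circuit is solvable exactly when the sentence is true, and Proposition~\ref{propNorm} completes the reduction.
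\end{proof}

For Theorem~\ref{thmSharpP} we read a count from a fractional part, as in \cite{ABKM}.

\begin{proof}[Proof of Theorem \ref{thmSharpP}]
Given positive integers $m_1,\dots,m_k$ and $m$ in binary, it is $\#\mathsf{P}$-hard to compute the number $n_m$ of subsets of $\{1,\dots,k\}$ over which the $m_i$ sum to $m$. Put $\beta=2^{k+2}$ and
\[
X=3+\beta^{-m-1}\prod_{i=1}^k(1+\beta^{m_i}).
\]
The polynomial $\prod_i(1+Z^{m_i})$ has nonnegative coefficients with sum $2^k$, and the coefficient of $Z^m$ is $n_m$. Hence
\[
X\equiv\frac{n_m}\beta+\lambda\pmod1,\qquad0\le\lambda\le\frac1{4\beta}.
\]

For an integer $j\ge0$, put $P=8\beta^{m+2}$, $E=j\beta^{m+1}$, and $Q=PX+E$. These integers are computed by a circuit with $j$ as a constant, whose number of gates is polynomial and independent of $j$. Condition \eqref{eqSolvable} says that
\[
X\le N(y)\le X+\frac j{4\beta}.
\]
Choose a polynomially bounded prime $p$, large enough for Proposition~\ref{propNorm}, such that the circuit has at most $p/100$ gates. Both $\log\log X$ and the logarithm of the absolute discriminant of $\OO$ are polynomially bounded. So by the Norm Gap Hypothesis the least $j$ for which the circuit is solvable has polynomially many bits. Apart from finitely many inputs, all $j$ of that length give admissible circuits.

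We find this least $j$ by binary search, using Proposition~\ref{propNorm} and an oracle for the continuous Orbit Problem. The least norm that is at least $X$ is then an integer of the form $X+j/(4\beta)-\lambda'$, with $0\le\lambda'<1/(4\beta)$. It follows that $n_m+j/4$ is within $1/4$ of a multiple of $\beta$. As $0\le n_m<\beta$, this determines $n_m$. The last assertion of the theorem follows from Toda's theorem that the polynomial hierarchy is contained in $\mathsf{P}^{\#\mathsf{P}}$ \cite{Tod}.
\end{proof}

For Theorem~\ref{thmTime} we need the following case of Matveev's theorem \cite{Mat}, in the form of \cite[Theorem~9.4]{BMS}. If $\gamma$ is an algebraic number of modulus one, degree at most $D$, and absolute logarithmic height $h(\gamma)$, and if $\gamma^j\ne1$, then
\begin{equation}\label{eqMatveev}
\log|\gamma^j-1|\ge-c_1D^2(1+\log D)\max\{Dh(\gamma),\pi\}(1+\log|j|),
\end{equation}
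where $c_1$ is an absolute constant.

\begin{proof}[Proof of Theorem \ref{thmTime}]
Apply Proposition~\ref{propNorm} to the circuit with $P=Q=1$ and $E=0$, which is solvable with $y=1$. The resulting instance has size $p^{O(1)}$, and its flow meets the hyperplane $U=c^\perp$. Let $t\ge0$ be any time at which it does. By Lemma~\ref{lemRational} we have $f(t)<0$, so Claim~1 shows that $y=y(t)$ has norm $1$.

The units of $K$ and $F$ have ranks $g+1$ and $g$. So the units of $K$ with relative norm $1$ over $F$ form a group $\pm u_0^\ZZ$, where $1<u_0\le u$. The conjugates of $u_0$ are $u_0$, $1/u_0$, and numbers of modulus one. Thus $Dh(u_0)=\log u_0\le p^{O(1)}$, and $|N(u_0-1)|\ge1$ gives $\log u_0\ge2^{-D}$. Write $y/y'=\pm u_0^j$.

Let $z_k$ be the unknown $\eps_{L-1}$, and put $\mu=8^{-2^{L-1}}$. By Lemma~\ref{lemSystem}(b), $|\eps|\le\mu^2$ and $|z_k(t)-\mu|\le2\mu^2$. So \eqref{eqComplex} shows that $2\pi\Re\sigma_k(y)/s$ lies in $[\mu/2,2\mu]$. By \eqref{eqProduct} and the upper bounds on the $q_i$, we have $|s/\sigma_k(y)|\lesssim1$. Hence $\theta=\arg\sigma_k(y)$ satisfies $0<|\cos\theta|\lesssim\mu$. Since $\sigma_k(y/y')=e^{2\ii\theta}$,
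\[
0<|\sigma_k(u_0)^{2j}-1|=4|\sin\theta\cos\theta|\le2^{-2^L}.
\]
Now \eqref{eqMatveev} gives $2^L\le p^{O(1)}(1+\log|j|)$, so $\log|j|\ge2^{L/2}$ for large $p$.

On the other hand, Lemma~\ref{lemRead} gives $|y|\le t+2C$ and $|\sigma(y)|\le2C$ for $\sigma\ne\id$. Since $N(y)=1$,
\[
u_0^{|j|}=\max\{y^2,y'^2\}\prod_{i=1}^g|\sigma_i(y)|^2\le(t+2C)^2(2C)^{2g}.
\]
Therefore $2\log(t+2C)\ge2^{-D}\exp(2^{L/2})-p^{O(1)}$, and $t\ge\exp\exp(2^{L/3})$ for large $p$. As $L=\lfloor p/40\rfloor$ and the size of the instance is $p^{O(1)}$, the theorem follows.
\end{proof}

\section{Concluding remarks}

We have not settled whether the continuous Orbit Problem is decidable. The reduction certifies a single integer, the norm. An encoding of Hilbert's tenth problem would need several independent unbounded integers, and we see no way to obtain them from one time parameter with algebraic frequencies.

Some narrower questions remain. Theorem~\ref{thmSharpP} needs its hypothesis only because not every integer is a norm, so a different integer-valued invariant of the trajectory might make it unconditional. Our instances also use Jordan blocks in an essential way, since the evaluation of the norm multiplies the small phases by the time itself. We do not know whether Theorem~\ref{thmMain} holds for diagonalizable matrices, or on bounded time intervals.

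Finally, the construction has no evident analogue for maps. The rotation angles of a rational matrix are arguments of algebraic numbers, and do not come with a norm form or a group of units. Maps and flows look alike at the level of their attracting sets in projective space, but the way a flow approaches its attracting set can reflect the arithmetic of the field generated by its frequencies. Any geometric decision procedure for flows will have to account for this.

\end{document}
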